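# When one alternate best response suffices: a curvature criterion and a Gaussian dichotomy for risk-neutral moral hazard

Claude

*Autonomous unpublished manuscript*

**Abstract** Ke and Ryan proposed optimality conditions for nonconvex bilevel programs that retain the follower's first-order condition and a single alternate best response. Such conditions can fail. We determine when the underlying relaxation is exact in moral hazard problems with a risk-neutral agent, limited liability, and effort and output of a common dimension $m$. Under twist, independence and tail assumptions on a smooth positive output density, one alternate response suffices for every smooth, possibly nonconvex, effort cost if and only if likelihood ratios are convex functions of the score. This is a lower bound on the Ma–Trudinger–Wang tensor of the log-likelihood. For smooth positive additive noise whose density and density gradient decay faster than exponentially, we obtain a complete classification. If $m=1$, the criterion is a third-order total positivity condition. If $m\ge2$, one response suffices when the noise is Gaussian, and otherwise no finite number suffices for all smooth costs.

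**Key Words:** Bilevel optimization, moral hazard, optimality conditions, cross-curvature, Tverberg's theorem

## 1 Introduction

This paper concerns the bilevel program

$$
\begin{aligned}
\max_{x\in X,\ y\in Y}\quad & B(y)-W_x(y)\\
\text{subject to}\quad & y\in S(x):=\arg\max_{z\in Y}\{W_x(z)-c(z)\},\qquad\text{(MH)}\\
& W_x(y)-c(y)\ge U_0,
\end{aligned}
$$

where

$$W_x(z)=\int_\Omega K(\omega,z)\,x(d\omega).$$

The follower is a risk-neutral agent who chooses effort $y$ at cost $c(y)$ and has reservation utility $U_0$. The leader is a principal who receives the benefit $B(y)$ and observes an output $\omega$ with probability density $K(\cdot,y)$. The sets $\Omega$ and $Y$ are open in $\mathbb R^m$, the functions $K>0$ and $c$ are smooth ($C^\infty$), and $c$ need not be convex.

The set $X$ of *contracts* consists of the nonnegative measures $x$ for which $W_x$ is finite and differentiable, with $\nabla W_x(z)=\int\nabla_zK(\omega,z)\,x(d\omega)$ converging absolutely. A wage schedule $w\ge0$ is the measure $w(\omega)\,d\omega$, and we assume that constant wages are contracts. A *target contract* is a measure $a\delta_\omega$ with $a\ge0$. It idealizes a bonus paid on a narrow window around $\omega$.

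The classical treatment of moral hazard replaces $y\in S(x)$ by the agent's first-order condition. Justifications of this step, from Rogerson [17] and Jewitt [6] to Chade and Swinkels [2] and Azevedo and Wolff [1], restrict the data so that distant deviations do not matter. When they do matter, Mirrlees [14] adds a *no-jump* constraint for each alternate best response. The optimality conditions of Ye and Zhu [20] for general bilevel programs likewise allow many best responses.

Ke and Ryan [8] propose to keep the first-order condition and just one no-jump constraint. Their motivation is contract theory, where a single response gives information on the shape of contracts [10] and a max-min-max solution method [9]. The general theorem of [8] is false as stated, as Example 5 shows. This leaves the question of which problems have the proposed structure.

We answer this question for (MH), with the technology $K$ fixed and the cost arbitrary. Under the assumptions (A1)–(A3) below, Theorem 1 shows that the following are equivalent:

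- one alternate response suffices for every smooth cost;
- target contracts suffice for every smooth cost;
- every likelihood ratio is a convex function of the score;
- the log-likelihood satisfies an explicit fourth-order curvature inequality.

Theorem 2 supplies the corresponding multiplier rule, which is also sufficient for a contract to minimize cost.

For light-tailed additive noise, no further assumptions are needed. Theorem 3 settles the case of one task. With two or more tasks, Theorem 4 shows that the number of responses required is either one or unbounded, and that it is one exactly for Gaussian noise. Section 3 gives a formula for the implementation cost in the Gaussian model. It also shows, for one task with Gaussian or logistic noise, that a constant wage or a single quota with a bonus suffices among monotone wages, whatever the smooth cost.

The closest earlier work comes from two directions. With finitely many actions, paying on one outcome is known to be optimal when that outcome is the strongest evidence for the intended action against every other action [3,18]. We make no such assumption, and our target is located by the first-order condition. In one dimension, the extremal property of a single atom belongs to the theory of Tchebycheff systems [7]. The curvature tensor comes from optimal transport [13]. Figalli, Kim and McCann [4] showed that its nonnegativity characterizes convexity of the feasible set in multidimensional screening. Our inequality is weaker than theirs, and Lemma 2 adapts a characterization from [4,11]. To our knowledge, its equivalence with sparsity of the incentive constraints is new, as is the Gaussian dichotomy.

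Three restrictions should be kept in mind. Our necessity results range over all smooth costs, and we do not claim them for convex costs alone. Our multiplier rule concerns the contract for a given effort, and does not include stationarity in $y$. Finally, risk neutrality is essential (Example 4).

## 2 Deciding when one alternate response suffices

Say that $x$ *implements* $y$ if $(x,y)$ is feasible in (MH). Following Grossman and Hart [5], let $C(y)$ be the infimum of $W_x(y)$ over such contracts, with $\inf\emptyset=+\infty$. For a finite set $Z\subset Y$, let $C(y;Z)$ be the infimum of $W_x(y)$ subject only to

$$W_x(y)-c(y)\ge U_0,\qquad \nabla W_x(y)=\nabla c(y),\tag{1}$$

$$W_x(y)-c(y)\ge W_x(z)-c(z)\qquad(z\in Z).\tag{2}$$

Put $C_k(y)=\sup_{|Z|\le k}C(y;Z)$. Since $Y$ is open, $C_k\le C$.

**Definition 1** We say that *$k$ responses suffice* for $K$ if $C_k(y)=C(y)$ for every $y\in Y$, every smooth $c$ and every $U_0\in\mathbb R$.

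If one response suffices, the value of (MH) is

$$\sup_{y\in Y}\ \inf_{z\in Y}\ \sup_{x\in X}\ \{B(y)-W_x(y):\ (1)\text{ and }(2)\text{ hold with }Z=\{z\}\}.$$

Exactness of the relaxation is necessary for a sparse multiplier rule. Suppose that $x^*$ implements $y$, that $Z\subset S(x^*)$, and that

$$K(\omega,y)\ge\lambda K(\omega,y)+\theta\cdot\nabla_yK(\omega,y)+\sum_{z\in Z}\beta_z\big(K(\omega,y)-K(\omega,z)\big)\qquad(\omega\in\Omega),\tag{3}$$

with equality $x^*$-almost everywhere. Here $\lambda,\beta_z\ge0$, and $\lambda=0$ unless the participation constraint binds. For $|Z|=1$, this is condition (33a) of [8] for a nonnegative leader variable. Integrating (3) against any $x$ that satisfies (1)–(2) gives

$$W_x(y)\ge\lambda\big(U_0+c(y)\big)+\theta\cdot\nabla c(y)+\sum_{z\in Z}\beta_z\big(c(y)-c(z)\big)=W_{x^*}(y).$$

Thus (3) implies

$$C(y;Z)=C(y)=W_{x^*}(y).\tag{4}$$

We begin with a sufficient condition for exactness. Let $X'\subset X$ be closed under the addition of nonnegative constant wages. Call $x\in X'$ *lowest at $y$* if $W_x\le W_{x'}$ on $Y$ whenever $x'\in X'$ and $W_{x'}$ has the same value and gradient at $y$ as $W_x$.

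**Lemma 1** *Suppose that every pair $(W_x(y),\nabla W_x(y))$ with $x\in X'$ is attained by a contract that is lowest at $y$. Then, with all infima taken over $X'$, we have $C_1(y)=C(y)$. These infima are unchanged if only lowest contracts are allowed.*

*Proof* Replacing a contract by a lowest one preserves its cost and every constraint. Let $T$ be the set of values $t=W_x(y)$ of contracts that satisfy (1), and let $W^t$ be the expected pay of the corresponding lowest contract.

If $t\in T$ and $t'>t$, adding a constant wage shows that $t'\in T$ and $W^{t'}\le W^t+t'-t$. Hence each set

$$T_z=\{t\in T:\ W^t(z)-t\le c(z)-c(y)\}$$

is empty or an upper half-line. It follows that

$$C(y)=\inf\bigcap_zT_z=\sup_z\inf T_z=C_1(y).\qquad\square$$

### 2.1 A curvature condition

For a given effort $y$, define the *score* and the *likelihood ratios* by

$$s(\omega)=\nabla_y\log K(\omega,y),\qquad \ell_z(\omega)=\frac{K(\omega,z)}{K(\omega,y)}.$$

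Thus $\ell_y=1$ and $\nabla_z\ell_z|_{z=y}=s$. For a probability measure $P$ on $\Omega$, write $G_P(z)=\int\ell_z\,dP$. A contract with $t=W_x(y)>0$ has the *normalization* $P=K(\cdot,y)x/t$, for which

$$W_x=t\,G_P,\qquad\nabla W_x(y)=t\int s\,dP.\tag{5}$$

Every finitely supported $P$ arises in this way with $t=1$.

We use three assumptions. The first is the usual twist condition of optimal transport. When $m=1$, it is a strict monotone likelihood ratio property on intervals.

**(A1)** For every $y$, the score $s$ is a diffeomorphism of $\Omega$ onto an open convex set. For every $\omega$, the map $r_\omega(z)=\nabla_\omega\log K(\omega,z)$ is a diffeomorphism of $Y$ onto an open convex set.

**(A2)** For $\omega'\ne\omega$, the $m+2$ functions $K(\omega',\cdot)$, $K(\omega,\cdot)$ and $\partial_{\omega_i}K(\omega,\cdot)$, $1\le i\le m$, are linearly independent on $Y$.

**(A3)** There is a probability measure $\nu$ on $Y$ with finite second moment such that $M(\omega)=\int K(\omega,z)\,\nu(dz)$ is finite and, for every $y$, the sublevel sets of $M/K(\cdot,y)$ are relatively compact in $\Omega$.

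Under (A1), define a function $A_{\omega,\xi}$ for each $\omega\in\Omega$ and $\xi\in\mathbb R^m$ by

$$A_{\omega,\xi}\big(r_\omega(z)\big)=\frac{D^2_{\omega\omega}K(\omega,z)[\xi,\xi]}{K(\omega,z)}.$$

The *curvature condition* requires every $A_{\omega,\xi}$ to be convex. Since $A_{\omega,\xi}=D^2_{\omega\omega}\log K[\xi,\xi]+(\xi\cdot r)^2$, it reads

$$\mathfrak S(\xi,\eta)+2(\xi\cdot\eta)^2\ge0\quad\text{for all }\xi,\eta\in\mathbb R^m,\tag{6}$$

where

$$\mathfrak S(\xi,\eta)=D^2_{rr}\big(D^2_{\omega\omega}\log K[\xi,\xi]\big)[\eta,\eta].$$

This is the Ma–Trudinger–Wang tensor of the transport cost $-\log K$. Nonnegative cross-curvature requires $\mathfrak S\ge0$ for all $\xi,\eta$. The weak Ma–Trudinger–Wang condition requires it for $\xi\perp\eta$. Condition (6) lies between the two.

**Lemma 2** *Let $K$ be a smooth positive kernel satisfying (A1), not necessarily a density. The curvature condition holds if and only if $\ell_z\circ s^{-1}$ is convex for all $y,z\in Y$.*

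*Proof* Fix $y,\omega,\xi$, and put

$$\gamma(t)=s^{-1}\big(s(\omega)+t\,Ds(\omega)\xi\big),\qquad J(z)=\frac{d^2}{dt^2}\Big|_{t=0}\ell_z(\gamma(t)).$$

The functions $\ell_z\circ s^{-1}$ are all convex exactly when $J(z)\ge0$ for all $y,\omega,\xi,z$.

Write $\ell_z(\gamma(t))=\rho(t)K(\gamma(t),z)$, where $\rho$ does not depend on $z$. As $\gamma'(0)=\xi$,

$$\frac{J(z)}{\ell_z(\omega)}=A_{\omega,\xi}(r_\omega(z))+\Big(\gamma''(0)+\frac{2\rho'(0)}{\rho(0)}\xi\Big)\cdot r_\omega(z)+\frac{\rho''(0)}{\rho(0)}.$$

The right side is $(A_{\omega,\xi}-\alpha)(r_\omega(z))$ for an affine function $\alpha$. Now $J(y)=0$ because $\ell_y=1$, and $\nabla J(y)=0$ because $s(\gamma(t))$ is affine in $t$. Hence $\alpha$ is the tangent plane of $A_{\omega,\xi}$ at $r_\omega(y)$.

The inequalities $J(z)\ge0$, for all $y$ and $z$, therefore say that $A_{\omega,\xi}$ lies above all its tangent planes. $\square$

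**Lemma 3** *Under (A1) and the curvature condition, the hypothesis of Lemma 1 holds for $X'=X$ at every $y$, and the lowest contracts can be taken to be target contracts.*

*Proof* If $W_x(y)=0$, then $x=0$. Otherwise use (5). The mean $p=\int s\,dP$ belongs to the open convex set $s(\Omega)$. By Lemma 2 and Jensen's inequality,

$$W_x(z)\ge t\,\ell_z(s^{-1}(p))\qquad(z\in Y).$$

The right side is the expected pay of a target contract. It has value $t$ and gradient $tp$ at $y$, and it depends on $x$ only through these data. $\square$

### 2.2 Convergence

For necessity, we use costs under which each small set of deviations can be deterred by some contract. Exactness then forces one limiting measure to deter all deviations.

**Lemma 4** *Assume (A3), and fix $y$, $p$ and $k$. Let $h_j\ge0$ be smooth functions that converge pointwise to $h$, with*

$$h_j(y)=1,\qquad\nabla h_j(y)=p,\qquad\sup_j\int h_j\,d\nu<\infty.$$

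*Suppose that for every $j$ and every $Z$ with $|Z|\le k$, some finitely supported probability measure $P$ has mean score $p$ and satisfies $G_P\le h_j$ on $Z$. Suppose also that $C_k(y)=C(y)$ for $U_0=0$ and each of the costs*

$$c_j(z)=h_j(z)+|z-y|^2/j.$$

*Then there are probability measures $P_j$ on $\Omega$ that converge weakly, along a subsequence, to a probability measure $P_\infty$ on $\Omega$, and*

$$\int s\,dP_j\to p,\qquad G_{P_\infty}(z)\le\limsup_jG_{P_j}(z)\le h(z)\quad(z\in Y).\tag{7}$$

*Proof* For the cost $c_j$, participation gives $C_k(y)\ge1$, and the finitely supported measures give $C_k(y)\le1$. Hence $C(y)=1$. Choose a contract that implements $y$ with expected pay $t_j\in[1,1+1/j]$, and let $P_j$ be its normalization. Incentive compatibility yields

$$\int s\,dP_j=p/t_j,\qquad G_{P_j}\le c_j+1/j.$$

By Tonelli's theorem, the integrals

$$\int\frac{M(\omega)}{K(\omega,y)}\,P_j(d\omega)=\int G_{P_j}\,d\nu$$

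are bounded. Thus (A3) makes $(P_j)$ tight in $\Omega$, and a subsequence converges weakly. Integrals of nonnegative continuous functions are lower semicontinuous under weak convergence, which gives (7). $\square$

For $q\in\operatorname{conv}s(\Omega)$, define

$$\Lambda_z(q)=\inf\Big\{G_P(z):\ P\text{ finitely supported},\ \int s\,dP=q\Big\}.$$

This function is finite and convex in $q$, and $\Lambda_z(s(\omega))\le\ell_z(\omega)$. The next lemma does not use (A1).

**Lemma 5** *Assume (A2) and (A3), and suppose that one response suffices. For every $y$ and every $p$ in the interior of $\operatorname{conv}s(\Omega)$, there is a unique $\omega_p$ such that*

$$s(\omega_p)=p,\qquad\ell_z(\omega_p)=\Lambda_z(p)\quad(z\in Y).$$

*Moreover, $Ds(\omega_p)$ is invertible.*

*Proof* Put $h(z)=\Lambda_z(p)$. The strict epigraph of $h$ is the union of the open strict epigraphs of the functions $G_P$ in its definition. By Lindelöf's theorem, $h=\inf_nG_n$ for a countable family of these functions. Set

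$$h_j=\Big(\frac1j\sum_{n\le j}G_n^{-j}\Big)^{-1/j}.$$

Then $h_j$ is smooth, has value $1$ and gradient $p$ at $y$, and satisfies

$$\min_{n\le j}G_n\le h_j\le j^{1/j}\min_{n\le j}G_n\le2G_1.$$

The function $G_1$ is $\nu$-integrable because $M$ is finite. Hence Lemma 4 applies with $k=1$.

Let $\mu_z$ be a subgradient of $\Lambda_z$ at $p$. The function

$$e_z(\omega)=\ell_z(\omega)-h(z)-\mu_z\cdot(s(\omega)-p)$$

is smooth and nonnegative. By (7), $\int e_z\,dP_j\to0$, so $\int e_z\,dP_\infty=0$. Every $\omega\in\operatorname{supp}P_\infty$ is therefore a zero and a minimizer of every $e_z$. In particular,

$$\xi\cdot\nabla_\omega\ell_z(\omega)=\mu_z\cdot Ds(\omega)\xi\qquad(z\in Y,\ \xi\in\mathbb R^m).\tag{8}$$

As a function of $z$, the left side of (8) is $\xi\cdot\nabla_\omega K(\omega,z)/K(\omega,y)$ plus a multiple of $K(\omega,z)$. By (A2), it vanishes identically only if $\xi=0$. Thus $Ds(\omega)$ is invertible.

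Suppose that $\omega'\ne\omega$ also lies in the support. Choose $\xi$ with $Ds(\omega)\xi=s(\omega')-s(\omega)$. From $e_z(\omega')=e_z(\omega)=0$ and (8),

$$\ell_z(\omega')=\ell_z(\omega)+\xi\cdot\nabla_\omega\ell_z(\omega)\qquad(z\in Y).$$

This contradicts (A2), so $P_\infty=\delta_\omega$.

By (7), $\ell_z(\omega)\le h(z)\le G_1(z)$, with equality at $z=y$. Differentiating at this contact point gives $s(\omega)=p$; a similar tangency argument appears in [12, Lemma 2.5]. The definition of $\Lambda_z$ now gives $\ell_z(\omega)=h(z)$. Two points with this property would have proportional functions $K(\omega,\cdot)$, so uniqueness follows from (A2). $\square$

### 2.3 Optimality conditions

**Theorem 1 (Curvature criterion)** *Assume (A1), and consider the following statements.*

*(a) One response suffices for $K$.*

*(b) For every smooth $c$, every $U_0$ and every $y$, the value $C(y)$ is unchanged if only target contracts are allowed.*

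*(c) For all $y,z\in Y$, the likelihood ratio $\ell_z$ is a convex function of the score.*

*(d) The curvature condition (6) holds.*

*Statements (b), (c) and (d) are equivalent and imply (a). If (A2) and (A3) also hold, all four are equivalent.*

*Proof* Lemma 2 shows that (c) and (d) are equivalent. They imply (a) and (b) by Lemmas 1 and 3.

Assume (b), and let $P$ be finitely supported with mean score $p$. For $c=G_P$ and $U_0=0$, we have $C(y)=1$. Hence $y$ is implemented by target contracts with expected pay $t_j\to1$. By (5), their targets are $s^{-1}(p/t_j)$, and incentive compatibility gives

$$t_j\,\ell_z\big(s^{-1}(p/t_j)\big)\le G_P(z)+t_j-1.$$

In the limit, $\ell_z(s^{-1}(p))\le G_P(z)$. This is (c).

Finally, under (a), (A2) and (A3), Lemma 5 gives $\ell_z\circ s^{-1}=\Lambda_z$, which is convex. $\square$

For example, consider a regular exponential family $K(\omega,y)=K_0(\omega)e^{y\cdot\omega-\Psi(y)}$ on convex $\Omega$ and $Y$. It satisfies (A1) and (c), since $s=\omega-\nabla\Psi(y)$ and $\ell_z$ is the exponential of an affine function.

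Ke and Ryan allow an arbitrary choice of alternate best response in their condition. Under curvature, any response that passes the following mild test works.

**Theorem 2 (Single-response condition)** *Assume (A1) and the curvature condition. Let $x^*=a\delta_{\omega^*}$, with $a>0$, implement $y$.*

*(i) Let $z\in S(x^*)$ be any best response for which $\ell_z$ is not affine in the score. Then (3) holds with $Z=\{z\}$, $\lambda=0$ and $\beta_z>0$. In particular, $x^*$ is a cheapest contract implementing $y$.*

*(ii) Conversely, suppose that $x^*$ is cheapest, participation is slack, and $D^2(W_{x^*}-c)(y)$ is nonsingular. Suppose also that every target contract with target and prize near $(\omega^*,a)$ has a best response in a fixed compact subset of $Y$. Then $S(x^*)$ contains a point $z\ne y$.*

*Proof* (i) Let $\mu$ be the gradient of $\ell_z\circ s^{-1}$ at $s(\omega^*)$. The function

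$$e=\ell_z-\ell_z(\omega^*)-\mu\cdot(s-s(\omega^*))$$

is nonnegative, vanishes at $\omega^*$, and is not identically zero. Under $K(\cdot,y)$, the means of $\ell_z$ and $s$ are $1$ and $0$. Hence

$$\kappa:=\int e(\omega)K(\omega,y)\,d\omega=1-\ell_z(\omega^*)+\mu\cdot s(\omega^*)>0.$$

With $\beta_z=1/\kappa$ and $\theta=\mu/\kappa$, we obtain

$$1-\theta\cdot s-\beta_z(1-\ell_z)=e/\kappa.$$

Multiplication by $K(\cdot,y)$ gives (3), and (4) gives optimality.

(ii) For $t$ slightly below $W_{x^*}(y)$, let $x_t$ be the target contract whose expected pay has value $t$ and gradient $\nabla c(y)$ at $y$. It exists because $s(\Omega)$ is open. It satisfies participation and is cheaper than $x^*$, so $y\notin S(x_t)$.

The Hessian in the statement is negative definite. Thus $y$ strictly maximizes $W_{x_t}-c$ on a ball independent of $t$. The assumed best responses lie outside this ball, and they accumulate at a point of $S(x^*)$ as $t\uparrow W_{x^*}(y)$. $\square$

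*Remark 1* If $s(\Omega)=\mathbb R^m$, every $z\ne y$ passes the test in (i). A positive affine function on $\mathbb R^m$ is constant, and a constant $\ell_z$ forces $r_\omega(z)=r_\omega(y)$.

### 2.4 Additive noise

Now let $\Omega=Y=\mathbb R^m$ and $K(\omega,y)=\varphi(\omega-y)$, where $\varphi=e^{-V}$ is a smooth positive density. Call $\varphi$ *light-tailed* if $(\varphi(u)+|\nabla\varphi(u)|)e^{L|u|}$ is bounded for every $L$. In that case $V$ grows superlinearly. The following claim is proved in Appendix A.1.

**Claim 1** *If $\varphi$ is light-tailed, or if $D^2V$ is positive definite everywhere, then constant wages are contracts and (A2) and (A3) hold. In the second case, (A1) holds as well.*

At $y=0$, the score is $s=\nabla V$. When (A1) holds, the curvature condition concerns the functions

$$A_\xi(r)=(\xi\cdot r)^2-D^2V(u)[\xi,\xi],\qquad r=-\nabla V(u).\tag{9}$$

Neither of the next two theorems assumes log-concavity.

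**Theorem 3 (One task)** *Let $m=1$ and let $\varphi$ be light-tailed. One response suffices if and only if*

$$(\varphi')^2-\varphi\varphi''=V''\varphi^2$$

*is positive and log-concave.*

*Proof* Suppose first that $V''>0$. By (9),

$$\frac{dA_1}{dr}=-2V'+\frac{V'''}{V''}=\big(\log(V''\varphi^2)\big)'(u).\tag{10}$$

Since $r$ decreases in $u$, the function $A_1$ is convex exactly when $V''\varphi^2$ is log-concave. Theorem 1 and Claim 1 give the result in this case.

It remains to show that $V''>0$ whenever one response suffices. Take $y=0$. Superlinear growth makes $V'$ surjective, so Lemma 5 defines $\omega_p$ for every $p\in\mathbb R$.

Let $p_n\to p$, and choose $\omega',\omega''$ with $s(\omega')<p<s(\omega'')$. For large $n$ and all $z$,

$$\ell_z(\omega_{p_n})=\Lambda_z(p_n)\le\ell_z(\omega')+\ell_z(\omega'').$$

Integrating against $\nu$ and using (A3), we see that $(\omega_{p_n})$ is bounded. Every limit point equals $\omega_p$, by continuity of $\Lambda_z$ and uniqueness in Lemma 5.

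Thus $p\mapsto\omega_p$ is continuous and injective, hence monotone. Since $V'(\omega_p)=p$, it is unbounded at both ends, so it is onto $\mathbb R$. Lemma 5 now shows that $V''$ never vanishes. As $V$ has a minimum, $V''>0$. $\square$

By Sylvester's determinant identity, this criterion says that $\det\big(\partial_\omega^i\partial_y^jK\big)_{0\le i,j<n}$ is positive for $n=2$ and nonnegative for $n=3$. It is a differential form of total positivity of order three. With several tasks, the answer is rigid.

**Theorem 4 (Gaussian dichotomy)** *Let $m\ge2$ and let $\varphi$ be light-tailed.*

*(i) If $\varphi$ is Gaussian, one response suffices.*

*(ii) Otherwise, for every $k\ge1$, there is a smooth cost such that, with $U_0=0$,*

$$C_k(0)<C(0)<\infty.$$

*The cost is a bounded positive function plus a positive multiple of $|z|^2$. A cheapest contract implementing $0$ exists, and none satisfies (3) with $|Z|\le k$.*

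*Proof* For Gaussian noise, $D^2V$ is constant, so (9) is convex. This proves (i).

For (ii), we use Tverberg's theorem [19]: any $k(m+1)+1$ points of $\mathbb R^m$, with repetitions allowed, can be partitioned into $k+1$ parts whose convex hulls have a common point. We apply it to the scores of points supplied by the next claim, which is proved in Appendix A.2.

**Claim 2** *Let $m\ge2$ and let $\varphi$ be light-tailed and not Gaussian. For every $N$, there are a vector $\mu$, a number $\psi_0$ and an $N$-point set $E$ with the following property. The function $\psi=\mu\cdot\nabla V$ equals $\psi_0$ on $E$, and it is strictly below $\psi_0$ at every convex combination that gives positive weight to at least two points of $E$.*

*Step 1: contracts with the same first-order data.* Take $y=0$ and $N=k(m+1)+1$. Tverberg's theorem gives a partition $E_0,\dots,E_k$ of $E$, and a probability measure on each part, all with the same mean score $p$. Denote their expected pay functions by $G_0,\dots,G_k$. Then

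$$G_n(0)=1,\qquad\nabla G_n(0)=p,\qquad\mu\cdot p=\psi_0.\tag{11}$$

*Step 2: a cost under which any $k$ deviations can be deterred.* Choose $L$ so that $Q(z)=1+p\cdot z+L|z|^2$ dominates every $G_n$ on the unit ball. Let $0\le\chi\le1$ be a smooth function supported in that ball and equal to $1$ near $0$. Define

$$\Gamma_i=\chi Q+(1-\chi)\sum_{n\ne i}G_n,\qquad h=(k+1)\Big(\sum_{i=0}^k\Gamma_i^{-1}\Big)^{-1}.$$

The function $h$ is smooth, positive and bounded, and it equals $Q$ near $0$. Moreover,

$$G_n\le\Gamma_i\quad(n\ne i),\qquad\min_i\Gamma_i\le h\le(k+1)\min_i\Gamma_i.$$

Given at most $k$ points, choose at each of them an index that minimizes $\Gamma_i$. Some index $n\in\{0,\dots,k\}$ is not chosen, and then $G_n\le h$ at all the given points.

Suppose that $C_k(0)=C(0)$ for all the costs $h+|z|^2/j$. Lemma 4, with $h_j=h$, then gives a probability measure $P$ with $G_P\le h$.

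*Step 3: no measure deters all deviations.* Since $\varphi>0$ and $\chi$ has compact support, there is a constant $D$ such that, for every $i$ and $z$,

$$\int\frac{\varphi(\omega-z)}{\varphi(\omega)}\,P(d\omega)\le(k+1)\Gamma_i(z)\le D\sum_{\omega\in E\setminus E_i}\varphi(\omega-z).$$

Multiply by $e^{\theta\cdot z}$ and integrate in $z$. The factor $\int e^{-\theta\cdot u}\varphi(u)\,du$ is finite by the tail assumption and cancels. We obtain

$$\int\frac{e^{\theta\cdot\omega}}{\varphi(\omega)}\,P(d\omega)\le D\sum_{\omega\in E\setminus E_i}e^{\theta\cdot\omega}\qquad(\theta\in\mathbb R^m).\tag{12}$$

If a point of $\operatorname{supp}P$ lay outside $\operatorname{conv}(E\setminus E_i)$, large multiples of a strictly separating vector would violate (12). Hence

$$\operatorname{supp}P\subset\bigcap_{i=0}^k\operatorname{conv}(E\setminus E_i).$$

By Claim 2, a point of $\operatorname{conv}(E\setminus E_i)$ with $\psi\ge\psi_0$ must belong to $E\setminus E_i$. No point belongs to all these sets. Therefore $\psi<\psi_0$ on $\operatorname{supp}P$.

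On the other hand, $P$ has compact support, so $G_P$ is smooth. Since $G_P\le h$ with equality at $0$, we have $\int s\,dP=p$. By (11), $\int\psi\,dP=\psi_0$, a contradiction.

Thus $C_k(0)<C(0)$ for one of the costs $h+|z|^2/j$. The remaining assertions follow from (4) and the next claim, which is proved in Appendix A.3.

**Claim 3** *For each of these costs, $C(0)$ is finite and attained, and $C$ is lower semicontinuous.* $\square$

*Remark 2* The gap also appears in the full problem. Take $B(y)=-L|y|^2$. Since $C$ is nonnegative and lower semicontinuous, $\sup(B-C)<\sup(B-C_k)$ for large $L$.

*Remark 3* The dichotomy does not depend on allowing atoms. The following claim, proved in Appendix A.4, shows that both exactness in (i) and the gap in (ii) persist if only bounded smooth wages are allowed.

**Claim 4** *Let $\varphi$ be light-tailed, let $x$ be finitely supported, and fix $y$ and $\varepsilon>0$. There is a bounded smooth wage $w\ge0$ such that $0\le W_w(y)-W_x(y)\le\varepsilon$ and $W_w-W_x$ attains its maximum at $y$.*

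## 3 Examples

The first two examples apply the results where the first-order approach need not be valid. The next two test the hypotheses of Theorem 4. The last concerns general bilevel programs.

### 3.1 Comparison with the first-order approach

*Example 1* Let the noise be standard Gaussian in $\mathbb R^m$. Nonzero target contracts have expected pay

$$W(z)=\exp(\alpha+\omega\cdot z-|z|^2/2),$$

with $\alpha$ and $\omega$ arbitrary. Such a contract implements $y$ and leaves utility $U\ge U_0$ exactly when $W\le U+c$, with equality at $y$. Taking logarithms and using Theorem 1 gives, for every smooth cost,

$$C(y)=c(y)+\inf\Big\{U\ge U_0:\ U+c>0,\ \ \tfrac12|\cdot|^2+\log(U+c)\text{ has a subgradient at }y\Big\}.\tag{13}$$

Subgradients are meant in the global sense of convex analysis, and the subgradient is the target. The zero contract does not alter (13): if it implements $y$, then $y$ minimizes $c$ and every $U>-c(y)$ qualifies.

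Take $c(z)=|z|^2/2$ and $U_0=0$. The first-order relaxation gives $C(y;\emptyset)=c(y)$, so it predicts no rent. The true rent is positive for every $y\ne0$. Indeed, as $U\downarrow0$, the function in (13) tends to $-\infty$ at the origin, while its value and gradient at $y$ remain bounded.

With $a=|z|^2/2$, the second radial derivative of that function is

$$1+\frac{U-a}{(U+a)^2}\ge1-\frac1{8U}.$$

The function is therefore convex when $U\ge1/8$. When $U<1/8$, this derivative is negative at $a=3/8$. The largest rent over all efforts is exactly $1/8$, in every dimension.

### 3.2 Monotone contracts

*Example 2* Let $m=1$ and $V''>0$, and allow only nondecreasing wages. Let $\bar\Phi$ be the survival function of the noise, and let $\eta=\varphi/\bar\Phi$ be its hazard rate. Assume that $\eta'\bar\Phi^2$ is positive and log-concave.

This holds for Gaussian noise, where $\eta'\bar\Phi^2(u)=\varphi(u)\int_u^\infty\bar\Phi$, because tail integration preserves log-concavity. It also holds for logistic noise, where $\eta'=\varphi$.

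A nondecreasing wage is a salary $b\ge0$ plus a nonnegative mixture of bonuses $\mathbf 1\{\omega\ge q\}$. By Fubini's theorem, its expected pay satisfies

$$W(z)=b+\int\bar\Phi(q-z)\,\pi(dq),\qquad W'(z)=\int\varphi(q-z)\,\pi(dq).$$

The kernel $\bar\Phi(q-z)$ satisfies (A1). Calculation (10), with $\bar\Phi$ in place of $\varphi$, gives the curvature condition. By Lemma 2, its likelihood ratios are convex in its score $\eta(q-y)$.

As $q\to-\infty$, this score tends to $0$ and the ratios tend to $1$. The salary corresponds to that endpoint. Jensen's inequality shows, as in Lemma 3, that the lowest contracts can be taken to be constant wages or single bonuses $a\mathbf 1\{\omega\ge q\}$.

By Lemma 1, these contracts suffice among all nondecreasing wages, and one response suffices, for every smooth cost. Oyer [15] derived quota contracts through the first-order approach. Its validity is not needed here.

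### 3.3 Tails, dimension and risk aversion

*Example 3* For independent logistic noise on $m$ tasks, (9) becomes

$$A_\xi(r)=(\xi\cdot r)^2+\tfrac12\sum_i\xi_i^2(r_i^2-1).$$

This is convex, so one response suffices in every dimension. Exponential tails are therefore not enough for Theorem 4.

Next take $V(u)=u^2/2+\varepsilon u^4/12+\text{const}$ on $\mathbb R$, with $\varepsilon>0$. The criterion of Theorem 3 reads

$$\frac{\varepsilon(1-\varepsilon u^2)}{(1+\varepsilon u^2)^2}\le1+\varepsilon u^2\qquad(u\in\mathbb R).$$

It holds exactly when $\varepsilon\le1$, although likelihood ratios are monotone for every $\varepsilon$. With two independent copies of this noise, no finite number of responses suffices, however small $\varepsilon$ is.

*Example 4* Under strict risk aversion, no finite number suffices even for Gaussian noise. Describe a contract by the utility $v(\omega)\ge0$ that it delivers. The agent receives $W_v(z)=\int v(\omega)\varphi(\omega-z)\,d\omega$. At $y=0$, the principal pays $\int g(v)\varphi$, where the inverse utility $g$ is increasing, strictly convex and $C^1$. Define $C$ and $C_k$ with this objective.

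Choose distinct nonzero points $z_0,\dots,z_k$. The translates of $\varphi$ by $0,z_0,\dots,z_k$, together with their first partial derivatives, are linearly independent, as the Fourier transform shows. They are therefore independent on some closed ball $D$.

Fix $\lambda>g'(0)$ in the interior of the range of $g'$. Choose $0<\beta<\lambda/(k+1)$ so small that $\zeta=\lambda-\beta\sum_i\ell_{z_i}$ exceeds $g'(0)$ on $D$. Let $v^*(\omega)$ minimize $g(v)-\zeta(\omega)v$. This schedule is bounded and continuous, and it is positive on $D$. Put

$$c(z)=W_{v^*}(z)+L|z|^2\prod_i|z-z_i|^2,\qquad U_0=0.$$

Then $v^*$ implements $0$. For any other implementing $v$, the difference $\Delta=W_v-W_{v^*}$ satisfies $\Delta(0)\ge0$ and $\Delta(z_i)\le\Delta(0)$. Hence

$$\int\big(g(v)-g(v^*)\big)\varphi\ge\lambda\Delta(0)-\beta\sum_i\Delta(z_i)\ge0,$$

so $v^*$ is optimal.

For each $n$, choose a bounded function $\sigma_n$, supported in $D$, that has inner product $1$ with $\varphi(\cdot-z_n)$ and is orthogonal to the other listed functions. The expected wage of $v_n=v^*+\varepsilon\sigma_n$ has derivative $-\beta$ at $\varepsilon=0$. Fix a small $\varepsilon>0$, so that every $v_n$ is admissible and strictly cheaper than $v^*$.

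The smooth bounded function $W_{v_n}-W_{v^*}$ and its gradient vanish at $0$ and at each $z_i$ with $i\ne n$. Fix disjoint balls around the points $z_n$. For large $L$, we have $W_{v_n}\le c$ outside the $n$th ball. Any $k$ points miss one ball, so $C_k(0)<C(0)$.

### 3.4 Comparison with Theorem 4 of Ke and Ryan [8]

*Example 5* In the notation of [8], take $X=[-1/10,1/10]^2$ and $Y=[-2,2]$, with no further constraints. Let the leader and follower maximize, respectively,

$$F(x,y)=x_1-y^2,\qquad f(x,y)=y^2\big(x_1+x_2y-(y^2-1)^2\big).$$

If $x_1>0$, one of the values $f(x,\pm1)$ is positive. Every best response then satisfies $(y^2-1)^2<3/10$, and so $F<0$. If $x_1\le0$, then $F\le0$. Thus $(x^*,y^*)=(0,0)$ is an interior global solution, and $S(x^*)=\{0,1,-1\}$.

For either choice $z^*=\pm1$,

$$\nabla f(0,0)=0,\qquad\nabla f(0,z^*)=(1,\pm1,0),\qquad\nabla f_y(0,0)=(0,0,-2).$$

The qualifications (Q1)–(Q9) of [8] hold with $d=(-1,0,0)$. Yet condition (33a) there reads

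$$(1,0)-\beta(1,\pm1)=0,$$

which has no solution. With both alternate responses, the multipliers $1/2$ and $1/2$ work. The classical qualifications of [8] therefore do not yield a single-response condition.

## A Appendix: Proofs of the claims

### A.1 Proof of Claim 1

In both cases, $\varphi$ decays at least exponentially and $\nabla\varphi$ is integrable. For log-concave densities, the first property is standard, and the second follows from unimodality along coordinate lines. Thus $\int\nabla\varphi=0$, and constant wages are contracts.

For (A2), suppose that

$$\alpha'\varphi(u+\delta)+\alpha\varphi(u)+\xi\cdot\nabla\varphi(u)=0$$

for all $u$, where $\delta\ne0$. The Fourier transform of $\varphi$ is nonzero near the origin. Hence $\alpha'e^{i\delta\cdot\theta}+\alpha+i\xi\cdot\theta=0$ for small $\theta$. Differentiating twice in the direction $\delta$ gives $\alpha'=0$, and then $\alpha=0$ and $\xi=0$.

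For (A3), let $\nu$ have density proportional to $(1+|z|)^{-m-3}$. Then $M$ is bounded and continuous. Integration over $|z-\omega|\le1$ gives

$$M(\omega)\ge\kappa(2+|\omega|)^{-m-3}\tag{14}$$

for some $\kappa>0$. Thus $M(\omega)/\varphi(\omega-y)\to\infty$ as $|\omega|\to\infty$.

If $D^2V$ is positive definite, $\nabla V$ is a diffeomorphism onto the interior of the domain of the convex conjugate of $V$, by [16, Theorem 26.5] and the inverse function theorem. This gives (A1). $\square$

### A.2 Proof of Claim 2

Let $O$ be the open set on which $D^2V$ is positive definite. To see that it is nonempty, choose a regular value $q$ of $\nabla V$ by Sard's theorem. The function $V(u)-q\cdot u$ attains its minimum, and its Hessian there is positive semidefinite and invertible.

We first find $\omega_0\in O$ and vectors $\mu,\tau$ with

$$D^2V(\omega_0)[\mu,\tau]=0,\qquad D^3V(\omega_0)[\mu,\tau,\tau]>0.\tag{15}$$

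Suppose that none exist. At a point of $O$, write $H=D^2V$ and $T=D^3V$. Since the sign of $\mu$ can be reversed, $T[\mu,\tau,\tau]=0$ whenever $H[\mu,\tau]=0$.

For an $H$-orthonormal pair $e_1,e_2$, this gives $T_{122}=T_{112}=0$. Applying it to $\mu=e_1\mp e_2$ and $\tau=e_1\pm e_2$ gives $T_{111}\mp T_{222}=0$. Hence $T_{111}=0$. As $m\ge2$, every $H$-unit vector can serve as $e_1$, so $T=0$.

Thus $D^2V$ is constant on each component of $O$. By continuity, such a component is closed as well as open, so it is all of $\mathbb R^m$. Then $\varphi$ is Gaussian, a contradiction. This proves (15).

Put $\psi=\mu\cdot\nabla V$ and $\psi_0=\psi(\omega_0)$. At $\omega_0$,

$$\partial_\tau\psi=0,\qquad\partial_\tau^2\psi>0,\qquad\partial_\mu\psi>0.$$

For large $L$, the form $D^2\psi+L\nabla\psi\otimes\nabla\psi$ is therefore positive definite on $\operatorname{span}(\tau,\mu)$. Hence $e^{L\psi}$ is strictly convex on a small disc around $\omega_0$ in the plane $\omega_0+\operatorname{span}(\tau,\mu)$.

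By the implicit function theorem, the level set $\{\psi=\psi_0\}$ has infinitely many points in this disc. Any $N$ of them form the required set $E$. $\square$

### A.3 Proof of Claim 3

Let $R(z)=\int\varphi(\omega)\varphi(\omega-z)\,d\omega$ be the expected pay of the wage $\varphi$. For some $\kappa>0$,

$$R(0)-R(z)=\tfrac12\|\varphi-\varphi(\cdot-z)\|_{L^2}^2\ge\kappa\min\{|z|^2,1\}.\tag{16}$$

Indeed, the ratio of the left side to $\min\{|z|^2,1\}$ is continuous and positive away from $0$, and it tends to $\|\varphi\|_{L^2}^2$ at infinity. Its lower limit at $0$ is positive by Fatou's lemma, since no directional derivative of $\varphi$ vanishes identically.

The function $G_0-c$ is bounded above and has zero value and gradient at $0$. By (16), adding a large multiple of the wage $\varphi$ to the contract for $G_0$ implements $0$. Thus $C(0)<\infty$.

Now let $x_n$ implement $y_n\to y$, with $W_{x_n}(y_n)\to t<\infty$. Incentive compatibility bounds $W_{x_n}(z)$ by a constant times $1+|z|^2$. Hence the masses $\int M\,dx_n$ are bounded. Along a subsequence, $Mx_n$ converges to a finite measure $Mx$ against continuous functions vanishing at infinity.

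By (14) and the tail assumption, both $\varphi(\cdot-z)/M$ and $\nabla\varphi(\cdot-z)/M$ vanish at infinity, locally uniformly in $z$. It follows that $x$ is a contract and that $W_{x_n}\to W_x$ locally uniformly. Therefore $x$ implements $y$ with expected pay $t$. This proves attainment and lower semicontinuity. $\square$

### A.4 Proof of Claim 4

Translate so that $y=0$. Replace each atom of $x$ by a narrow smooth bump of the same mass. As the width tends to zero, the change in expected pay tends to zero uniformly on $\mathbb R^m$, and in $C^2$ on the unit ball.

The gradients $\nabla W_b(0)$ of nonnegative smooth compactly supported wages $b$ form a convex cone. This cone is $\mathbb R^m$, since otherwise some directional derivative of $\varphi$ would be nonnegative everywhere. We can therefore restore the gradient at $0$ by adding vanishing nonnegative multiples of finitely many fixed wages of this kind.

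The resulting error $e$ in expected pay satisfies

$$|e(0)|\le\delta,\qquad e(z)-e(0)\le\delta\min\{|z|^2,1\},$$

where $\delta\to0$ with the width. Add the wage $(\delta/\kappa)\varphi+\delta$, with $\kappa$ from (16). The total error is then maximal at $0$, where it is nonnegative and of order $\delta$. $\square$
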